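# Real-Time Coordination of Discrete Energy Resources on Linear Networks: A Single-Device Criterion for Size-Independent Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when devices with discrete setpoints and internal dynamics can be coordinated in real time with a network error that grows neither with their number nor with time. The network model is linear. The devices are arbitrary and may all differ, their local constraints are hard, and an adaptive adversary chooses their disturbances. We give a test on one device: from every state, after a settling time $H$, it must be able to earn $\eta$ times the expected total absolute price under every finite random price process. If all devices pass, a deterministic centralized controller tracks all commands of amplitude $\eta'<\eta$ in every slot after $H$. Its error is at most a constant times the largest Euclidean column norm of the sensitivity matrix, or times the largest device rating for the line flows of a radial feeder. If a device fails, then for some $\eta'<\eta$, $n$ copies of it on one bus can be forced to an error of order $n$. The constant depends only on $H$, $\eta-\eta'$ and the number of outputs per device. In the worst case it is an exponential tower of height proportional to $H$. For on/off loads whose relaxed duty cycles stay away from 0 and 1, we obtain polynomial constants. We do not claim that the controllers are computationally efficient.

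## I. Introduction

Air conditioners, batteries and other distributed energy resources (DERs) often have few power levels, and each decision changes what the device may do later. Real-time controllers usually optimize a convex model and then round its setpoints. Zhou, Dall'Anese and Chen [1] do so with nodal prices, measurement feedback and randomized rounding. They note that the rounded setpoints may violate both network and device constraints, and their bound on the variance of the network error grows linearly with the number of devices.

This leaves a basic question. For which devices can both kinds of constraints be enforced at all times, with a network margin that is independent of the size of the fleet? Accurate rounding in each slot is not enough, because it may leave the fleet in states that admit no accurate dispatch later. Moreover, under feedback, future requests depend on past rounding.

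We answer the question for linear networks and arbitrary devices, up to an arbitrarily small loss in command amplitude. Specifically, we introduce a *price test* for a single device, with a settling time $H$ and an amplitude $\eta$, and prove the following.

1. If every device passes the test, the fleet can track all commands of amplitude $\eta'<\eta$ after slot $H$. The error is bounded independently of the number of devices and of the horizon (Theorem 1). No two devices need be similar or close to each other.
2. If a device fails the test, then for some $\eta'<\eta$ and some initial state, even identical copies on one bus incur an error linear in their number (Theorem 2).
3. The constant in Theorem 1 is at most a tower of height $O(H)$, and finite-state devices can require this growth (Theorem 3).
4. For on/off devices with relaxed duty cycles in $[\eta,1-\eta]$, the constants are polynomial in $1/\eta$ (Theorem 4). Devices with minimum dwell times are also covered, with unspecified constants, if in addition the duty cycles vary slowly (Corollary 1).

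The first two results give a transfer principle. Suppose that $n$ copies of each device, on one bus and from any initial state, can track commands of amplitude $\eta$ after slot $H$ with error $o(n)$. Then every mixed fleet of these devices tracks slightly smaller commands on any linear network with size-independent error.

The main step is to round a fractional dispatch so that the fleet keeps its value under *all* future price processes at once. These values are nested maxima, minima and averages of linear functions. We show that the densities used in the recent proof of the Komlós conjecture can be carried through each of these operations.

### A. Related Work

*a) Discrete Decision Variables:* Error diffusion bounds the accumulated error of each device separately [2], and has been combined with feedback optimization [3]. It does not make the errors of different devices cancel. The Shapley–Folkman lemma gives bounds independent of the number of devices [4], [5], [6]. These bounds are offline and grow with the number of coupling constraints, hence with the horizon.

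*b) Populations of Devices with Dynamics:* Population models and randomized local control are developed in [7], [8]. Hard constraints are treated in [9] for nearly homogeneous systems, and in [10] through invariant sets for heterogeneous switched systems with lockout. Our aim is a criterion for all device models, with a bound that is uniform over fleets. Dualizing a coupling constraint by an adapted price process is classical; see [11].

*c) Discrepancy Theory:* Guo, Fang and Lu [12] proved the Komlós conjecture, removing the logarithm from Banaszczyk's bound [13]. We use their method as simplified by Karingula and Lovett [14], whose splitting operation is the model for our Lemma 3. That lemma is also inspired by the addition and subtraction of segments in [15], and plays the role of the contraction principle for Rademacher averages [16]. Optimal online vector balancing assumes inputs fixed in advance and has an error that grows with the horizon [17]. With adaptive inputs and no slack, related games have errors that grow polynomially with the horizon [18] or the population [19]. Theorem 1 recovers the offline Komlós bound, up to its constant, for adaptive inputs and an infinite horizon.

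*d) Comparison with [1]:* Our guarantees hold on every trajectory, cover both kinds of constraints, and need no linearity or convexity of the devices. On the other hand, our controller is centralized, and we study tracking and feasibility, not the convergence of prices or social welfare.

Section II gives the model and the test. Section III proves the rounding result. Section IV constructs the controller and proves the two lower bounds. Section V treats on/off devices, and Section VI concludes.

| Symbol | Meaning |
|---|---|
| $n,\ d,\ m$ | Numbers of devices, outputs per device, and network quantities |
| $s_i,\ o_i,\ c_i$ | State, output and command of device $i$ |
| $\mu,\ \lambda_i=A_i^\top\mu$ | Network multiplier and price at device $i$ |
| $T,\ M(T),\ V_i(s;T)$ | Price tree, its mass, and the bill of device $i$ |
| $\operatorname{tow}(k)$ | $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$ |

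*Table I: Notation.*

## II. System Model and Problem Formulation

### A. Network Model

Device $i$ has a normalized output $o_i\in[-1,1]^d$, such as the deviation of its real and reactive power from a baseline. The monitored quantities change by
$$Ao=\sum_{i=1}^n A_io_i,\qquad A=[A_1,\dots,A_n]\in\mathbb R^{m\times nd}.$$
A number $\kappa>0$ measures the effect of one device.

**Assumption 1.** One of the following holds.

- **(N1)** Every column of $A$ has Euclidean norm at most $\kappa$.
- **(N2)** $A$ is the product of a matrix whose rows have Euclidean norm at most $1$ and a matrix whose columns have Euclidean norm at most $\kappa/\sqrt{\ln 2m}$.
- **(N3)** $Ao$ lists the line flows of a radial feeder. The flow on a line is the sum of $p_io_i$ over the devices downstream of it, with ratings $0\le p_i\le\kappa$.

Every matrix satisfies (N1) and (N2) for some $\kappa$. For example, let the voltages of a radial or meshed network respond to real and reactive power through symmetric positive semidefinite matrices $R$ and $X$. Gram factorizations give (N2) with
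$$\kappa=\max_i p_i\,\big(\max_j R_{jj}+\max_j X_{jj}\big)\sqrt{\ln 2m}.$$
Under (N3), linearized voltage errors are bounded by summing flow errors along a path, weighted by the line resistances and reactances.

### B. Device Model

Device $i$ has an arbitrary set $S_i$ of states. In state $s$, it receives a disturbance $\omega$ from an arbitrary nonempty set $\Omega_i(s)$. It then makes a *move* $(o,s')$ from a nonempty finite set
$$U_i(s,\omega)\subset[-1,1]^d\times S_i,$$
where $o$ is its output and $s'$ its next state.

The state may contain temperatures, charge levels, lockout counters and a clock. The disturbance may contain weather, user behavior or a relaxed setpoint. Local constraints are encoded in $U_i$, so they are never violated.

### C. Problem Formulation

*1) Tracking Problem:* In each slot $t=1,2,\dots$, an environment that knows the whole past chooses all disturbances and a command $c^t\in[-\eta',\eta']^{nd}$. The controller observes these and the current states, and chooses one move per device. Its error is $\|A(o^t-c^t)\|_\infty$.

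*2) Single-Device Price Test:* There is one *tree* of depth $0$. A *branch* of depth $k\ge1$ is a pair $(\lambda,T')$ consisting of a label $\lambda\in\mathbb R^d$ and a tree of depth $k-1$. A tree of depth $k$ is a finitely supported probability distribution on such branches. A tree thus describes a random sequence of $k$ prices, together with what is known about the future at each stage.

Put $M=V_i=0$ at depth $0$, and define
$$M(T)=\mathbb E_{(\lambda,T')\sim T}\big[\|\lambda\|_1+M(T')\big],$$
$$V_i(s;T)=\mathbb E_{(\lambda,T')\sim T}\ \sup_{\omega\in\Omega_i(s)}\ \min_{(o,s')\in U_i(s,\omega)}\big[\lambda\cdot o+V_i(s';T')\big].\tag{1}$$
We identify a branch with the tree concentrated on it. Both $M$ and $V_i$ are affine under mixtures of trees, and $|V_i|\le M$.

The value $V_i$ is the worst-case expected bill of a price-taking device. Indeed, let the environment choose a nearly maximizing $\omega$ for the current branch and state. Backward induction shows that, for any $\epsilon>0$, it can force
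$$\mathbb E\sum_t\lambda^t\cdot o_i^t\ \ge\ V_i(s;T)-\epsilon\tag{2}$$
against every policy, randomized or not, that does not see future branches.

**Definition 1.** Let $H\ge1$ be an integer and $0<\eta\le1$. Device $i$ is *$(H,\eta)$-flexible* if
$$V_i(s;T)\le-\eta M(T)$$
for every state $s$ and every tree $T$ whose labels vanish on its first $H$ levels.

A *network tree* is defined in the same way, with labels $\mu\in\mathbb R^m$. If $T$ is a network tree, $T_i$ denotes the tree obtained by replacing each label $\mu$ with $\lambda_i=A_i^\top\mu$.

## III. Rounding That Preserves Future Flexibility

In this section and in the proofs of the upper bounds, we scale $A$ so that $\kappa=1/16$.

### A. Densities and Selections

A *density* is a Borel probability density with bounded support on a Euclidean space. It is *centered* if its mean is zero. Let $\mathcal K(\rho)$ be the closed convex hull of $\{\rho>0\}$, and put
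$$h_\rho(f)=\max_{u\in\mathcal K(\rho)}u\cdot f,\qquad D(\rho;v)=\sup_{t\ne0}\frac{\|\rho(\cdot+tv)-\rho\|_{L^1}}{|t|}.$$
The function $D(\rho;\cdot)$ is subadditive and absolutely homogeneous. For a product density, $\mathcal K$ is the product of the hulls, and $D$ is at most the sum of its values on the factors.

**Lemma 1.** Under (N1) or (N2), there are a factorization $A=FG$ and a centered density $\rho_0$ such that $D(\rho_0;g)\le1$ for every column $g$ of $G$, and $\|Fu\|_\infty\le1$ on $\mathcal K(\rho_0)$.

The proof is in Appendix A. We write $G=[G_1,\dots,G_n]$.

**Lemma 2.** Let $\rho$ be centered and $\Lambda>0$. Let $v_1,\dots,v_n$ be random vectors, each with finitely many outcomes, all satisfying $D(\rho;v_i)\le\Lambda$. Then one can select an outcome $v_i^*$ of each so that
$$\sum_i(v_i^*-\mathbb Ev_i)\in18\Lambda\,\mathcal K(\rho).$$

*Proof:* Any finite list of vectors with $D\le2\Lambda$ has a signed sum in $18\Lambda\mathcal K(\rho)$. This is the density version of [14, Lemma 1.4], proved in Appendix B.

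We now round binary digits, as in [20]. Suppose all probabilities are multiples of $2^{-b}$, with $b\ge1$. For each $i$, an even number of them are odd multiples. Pair the corresponding outcomes, sign all the differences of paired vectors, and move mass $2^{-b}$ within each pair according to its sign. All probabilities become multiples of $2^{1-b}$, and the sum of the means moves by an element of $2^{-b}18\Lambda\mathcal K(\rho)$.

Since $\mathcal K(\rho)$ is convex and contains $0$, iteration proves the dyadic case. The general case follows by approximation, because there are finitely many selections and $\mathcal K(\rho)$ is closed. ∎

### B. A Contraction Lemma

A *frame* $\mathcal F=(\rho,v_1,\dots,v_n)$ consists of a centered density and vectors with $D(\rho;v_i)\le1$. For $w\in\mathbb R^n$, put
$$[w]_{\mathcal F}=\inf\{h_\rho(f):v_i\cdot f=w_i\text{ for all }i\}\in[0,\infty].$$
This function is sublinear. By Lemma 2, one selection controls the rounding error for all weight vectors $w$ simultaneously, in proportion to $[w]_{\mathcal F}$. Write $|w|$ for the entrywise absolute value.

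**Lemma 3.** Let $\mathcal F,\mathcal F'$ be frames and $0<\tau\le1$. There are frames $\mathcal F_a,\mathcal F_b,\mathcal F_c$ such that, for all $w,w'$,

- (a) $[-w]_{\mathcal F_a}=[w]_{\mathcal F}$;
- (b) $[w+w']_{\mathcal F_b}\le2[w]_{\mathcal F}+2[w']_{\mathcal F'}$;
- (c) $[\,|w|\,]_{\mathcal F_c}\le(2/\tau)[w]_{\mathcal F}+\tau\|w\|_1$.

*Proof:* For (a), negate the vectors. For (b), take the product density, the vectors $(v_i,v_i')/2$ and the functional $2(f,f')$.

For (c), consider first any density $\psi$ and a vector $v$ with $D(\psi;v)\le\tau$. Add a real coordinate $\sigma$ by setting
$$\psi^+(u,\sigma)=\begin{cases}\frac12\min\{\psi(u+\sigma v),\psi(u-\sigma v)\},&0\le\sigma\le1,\\[2pt] \frac12\max\{\psi(u+\sigma v),\psi(u-\sigma v)\},&-1\le\sigma<0,\end{cases}$$
and $\psi^+=0$ otherwise. This operation has four properties.

*Mass and mean.* For $0<\sigma\le1$, the sum $\psi^+(u,\sigma)+\psi^+(u,-\sigma)$ is the average of $\psi(u+\sigma v)$ and $\psi(u-\sigma v)$. So $\psi^+$ is a density, and the mean of $u$ is unchanged. The mean of $\sigma$ is
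$$-\frac12\int_0^1\sigma\,\|\psi(\cdot+\sigma v)-\psi(\cdot-\sigma v)\|_{L^1}\,d\sigma\in[-\tau/3,0].$$

*Old directions.* For real numbers,
$$|\min(a,b)-\min(a',b')|+|\max(a,b)-\max(a',b')|\le|a-a'|+|b-b'|.\tag{3}$$
Pairing $\sigma$ with $-\sigma$ gives $D(\psi^+;(v',0))\le D(\psi;v')$ for every $v'$.

*New direction.* Consider the $L^1$-valued curve $\sigma\mapsto\psi^+(\cdot,\sigma)$. It is continuous at $0$, and by (3) its two halves have total length at most $\tau$. Its jumps at $\pm1$ have total size $1$. Its total variation is therefore at most $1+\tau\le2$, which gives $D(\psi^+;(0,1))\le2$.

*Support.* Let $\psi^+(u,\sigma)>0$. If $\sigma\ge0$, both points $u\pm\sigma v$ lie in $\{\psi>0\}$. If $\sigma<0$, at least one does. In either case,
$$u\cdot f+\sigma|v\cdot f|\le h_\psi(f)\quad\text{for every }f.$$

Now dilate the density $\rho$ of $\mathcal F$ by $1/\tau$. This divides $h_\rho$ by $\tau$ and makes $D\le\tau$ along each $v_i$. Apply the operation successively along $v_1,\dots,v_n$, padded with zeros. The resulting density on pairs $(u,\sigma)$, $\sigma\in\mathbb R^n$, has $D\le2$ along each new coordinate. Its mean is $(0,-\beta)$ with $\beta\in[0,\tau/3]^n$.

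Translate this density by $(0,\beta)$ to center it. On its support,
$$u\cdot f+\sum_i\sigma_i|v_i\cdot f|\le\frac{h_\rho(f)}{\tau}+\frac\tau3\sum_i|v_i\cdot f|\quad\text{for every }f.$$
Let the $i$th vector of $\mathcal F_c$ be half the unit vector of the coordinate $\sigma_i$. If $f$ represents $w$ in $\mathcal F$, then $2(f,|w|)$ represents $|w|$ in $\mathcal F_c$. This proves (c). ∎

### C. Value Functions

Fix $0<\epsilon\le1$ and a grid $\Gamma\subset[-1,1]^d$ with at most $(3/\epsilon)^d$ points that comes within $\ell_\infty$ distance $\epsilon$ of every point of the cube. Let $\mathcal W_0=\{0\}$. Let $\mathcal W_k$ consist of the functions
$$T\mapsto\mathbb E_{(\lambda,T')\sim T}\ \max_{U\in\mathcal U}\ \min_{(\hat o,W)\in U}\big[\lambda\cdot\hat o+W(T')\big],\tag{4}$$
where $\mathcal U$ is a nonempty family of nonempty subsets of $\Gamma\times\mathcal W_{k-1}$. The sets $\mathcal W_k$ are finite and do not depend on the devices.

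**Lemma 4.** For every device $i$, state $s$ and depth $k$, there is $W_{i,s}\in\mathcal W_k$ such that $|V_i(s;T)-W_{i,s}(T)|\le\epsilon M(T)$ for all trees $T$ of depth $k$.

*Proof:* Use induction on $k$. In (1), replace each output by a nearest grid point and each continuation value by its approximation. Each bracket changes by at most $\epsilon(\|\lambda\|_1+M(T'))$. Each disturbance now determines a nonempty subset of $\Gamma\times\mathcal W_{k-1}$, so the result has the form (4). ∎

Say that a function $W$ of trees, or of branches, of a given depth has *order* $Q\ge2$ if $|W|\le QM$ and the following holds. For every $\delta\in(0,1/2]$ and every $A$ satisfying (N1) or (N2), there is a frame with
$$\big[(W(T_i))_{i=1}^n\big]_{\mathcal F}\le\delta\sum_iM(T_i)+\delta^{-Q}M(T)\tag{5}$$
for all network trees, respectively network branches, $T$ of that depth.

**Lemma 5.** Every member of $\mathcal W_k$ has order $Q_k$, where both $Q_k$ and $|\mathcal W_k|$ are bounded by a tower of height $O(k+\ln(2d/\epsilon))$.

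*Proof:* The zero function has order $2$. The branch function $\lambda\cdot\hat o$ has order $d+1$. To see this, use $\rho_0$, the vectors $G_i\hat o/d$, and the functional $f=dF^\top\mu$, for which $h_{\rho_0}(f)\le d\|\mu\|_1$.

Negating or halving a function preserves its order. So does regarding a function of $T'$ as a function of $(\lambda,T')$. Averaging a branch function over a tree preserves its order by sublinearity.

If $W,W'$ have order $Q$, then $W+W'$ has order $5Q^2$. Indeed, use (5) with $\delta/4$ for each, and apply Lemma 3(b). The coefficient of $M(T)$ is $4(\delta/4)^{-Q}\le\delta^{-3Q-2}$.

If $W$ has order $Q$, then $|W|$ has order $5Q^2$. Indeed, put $\tau=\delta/(2Q)$, use (5) with $\tau\delta/4$, and apply Lemma 3(c). The coefficient of $\sum_iM(T_i)$ is at most $\delta/2+\tau Q=\delta$. The coefficient of $M(T)$ is
$$\frac{4Q}{\delta}\Big(\frac{8Q}{\delta^2}\Big)^Q\le\delta^{-(Q^2+6Q+3)}\le\delta^{-5Q^2}.$$

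Finally, maxima and minima have the form $(W+W'\pm|W-W'|)/2$. Put $N=|\Gamma||\mathcal W_{k-1}|$. Then (4) uses $O(N2^N)$ sums and absolute values, so, starting from $Q_0=d+1$,
$$|\mathcal W_k|\le2^{2^N},\qquad Q_k\le(5Q_{k-1})^{2^{O(N2^N)}}.$$
Each level adds a bounded number of exponentials. ∎

### D. Recovering Discrete Moves

**Proposition 1.** Let $L\ge1$ and $0<\delta\le1/2$. There is $K=K(d,L,\delta)$, at most a tower of height $O(L+\ln(d/\delta))$, with the following property. Under Assumption 1, take any devices, any depth $k\le L$, and any finitely supported distributions $\pi_i$ on $[-1,1]^d\times S_i$. Then there are points $(o_i^*,s_i^*)$ in their supports such that
$$\Big\|\sum_iA_i(o_i^*-\mathbb E_{\pi_i}o)\Big\|_\infty\le K,\tag{6}$$
and, simultaneously for all network trees $T$ of depth $k$,
$$\sum_i\big[V_i(s_i^*;T_i)-\mathbb E_{\pi_i}V_i(s;T_i)\big]\le\delta\sum_iM(T_i)+KM(T).\tag{7}$$

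*Proof:* Use Lemma 4 with $\epsilon=\delta/4$, and write $\mathcal W=\mathcal W_k$. It suffices to prove (6), together with (7) with $W_{i,s}$ in place of $V_i(s;\cdot)$ and $\delta/2$ in place of $\delta$.

*Cases (N1) and (N2).* For each $W\in\mathcal W$, take a frame $(\rho^W,v_1^W,\dots,v_n^W)$ satisfying (5) with parameter
$$\delta'=\frac{\delta}{36(d+1)|\mathcal W|}.$$
Form the product of $\rho_0$ and all the $\rho^W$. To a point $(o,s)$ of device $i$, assign the vector that equals $G_io$ in the first factor, $v_i^W$ in the factor $W=W_{i,s}$, and zero elsewhere. It has $D\le d+1$. Select points by Lemma 2.

Applying $F$ to the first factor gives (6) with the bound $18(d+1)$. Given $T$, apply in each factor $W$ a functional representing $(W(T_i))_i$, and take infima. We obtain
$$\sum_i\big[W_{i,s_i^*}(T_i)-\mathbb E_{\pi_i}W_{i,s}(T_i)\big]\le18(d+1)|\mathcal W|\Big(\delta'\sum_iM(T_i)+(\delta')^{-Q_k}M(T)\Big),$$
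as required.

*Case (N3).* We use a theorem of Bárány and Grinberg [21]. Suppose that a sequence of sets lies in the unit ball of a norm on $\mathbb R^N$, and each set has $0$ in its convex hull. Then one can select a point of each so that all partial sums have norm at most $2N$.

Order the devices depth first, so that those downstream of any line form an interval. Assign to $(o,s)$ the vector $p_i(o,\mathbf 1_{W_{i,s}})\in\mathbb R^N$, where $N=d+|\mathcal W|$ and $\mathbf 1_W$ is a coordinate vector. Subtract its mean under $\pi_i$. The theorem gives a selection whose partial sums have $\ell_\infty$ norm at most $4N$. Thus (6) holds with the bound $8N$.

Here $\lambda_i=p_i\tilde\lambda_i$, where $\tilde\lambda_i$ is the sum of the multipliers on the lines between device $i$ and the substation. With $\tilde\lambda_{n+1}=0$, the interval property gives
$$\sum_{i=1}^n\|\tilde\lambda_{i+1}-\tilde\lambda_i\|_1\le2\|\mu\|_1.\tag{8}$$
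Let $\tilde T_i$ be $T$ relabeled by $\tilde\lambda_i$. Induction in (4) shows that $W(T_i)=p_iW(\tilde T_i)$. It also shows that relabeling a tree changes $W$ by at most the expected total $\ell_1$ change of the labels. Hence
$$\sum_i|W(\tilde T_{i+1})-W(\tilde T_i)|\le2M(T).$$
Summation by parts, for each $W$, bounds the required sum by $8N|\mathcal W|M(T)$.

In all cases, Lemma 5 gives the stated size of $K$. ∎

## IV. Online Coordination

### A. Control Over One Epoch

Each rounding uses up an amount $\delta$ of flexibility. A group of devices can therefore be controlled for a finite epoch.

**Lemma 6.** Let $L>H$, $0<\delta\le1/2$ and $\theta=\eta-L\delta\ge0$, and take $K$ from Proposition 1. Under Assumption 1, any set $J$ of $(H,\eta)$-flexible devices can be run causally for $L$ slots, from any states, as follows. The first $H$ slots use no command. In each later slot, for any command $c'$ with $\|c'\|_\infty\le\theta$ revealed in that slot,
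$$\Big\|\sum_{i\in J}A_i(o_i-c_i')\Big\|_\infty\le LK.$$

*Proof:* All sums are over $J$, which inherits Assumption 1. Put $\theta_j=\eta-j\delta$. After $j$ slots we maintain
$$\sum_i\big[V_i(s_i;T_i)+\theta_jM(T_i)\big]\le jKM(T)\tag{9}$$
for every network tree of depth $L-j$ that vanishes on its first $\max(H-j,0)$ levels. For $j=0$, this is Definition 1.

Suppose (9) holds and the next disturbances $\omega_i$ arrive. Consider branches $(\mu,T')$ with the required zero levels. If $j<H$, then $\mu=0$ and we set $c'=0$. For distributions $\pi_i$ on $U_i(s_i,\omega_i)$, define
$$\Psi(\pi;\mu,T')=\sum_i\mathbb E_{\pi_i}\big[\lambda_i\cdot(o-c_i')+V_i(s';T_i')+\theta_jM(T_i')\big]-jK\big(\|\mu\|_1+M(T')\big).$$
Since $-\lambda_i\cdot c_i'\le\theta_j\|\lambda_i\|_1$, applying (9) to a single branch gives $\min_\pi\Psi(\pi;\mu,T')\le0$.

We claim that one $\pi$ works for all branches. The set of $\pi$ is a product of finite simplices, and $\Psi$ is affine in $\pi$. If no $\pi$ worked, then by compactness finitely many branches would exclude every $\pi$. By the minimax theorem, a convex combination of their functions $\Psi$ would be positive for every $\pi$. Form one branch by averaging their labels $\mu$ and mixing their trees $T'$ with these weights. As $\Psi$ is concave in $\mu$ and affine in $T'$, and is a sum of a function of each, this branch has $\min_\pi\Psi>0$. This is a contradiction.

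Fix such a $\pi$. If $j\ge H$, taking $T'$ with zero labels gives
$$\Big\|\sum_iA_i(\mathbb E_{\pi_i}o-c_i')\Big\|_\infty\le jK.$$
For any $j$, taking $\mu=0$ gives
$$\sum_i\big[\mathbb E_{\pi_i}V_i(s';T_i')+\theta_jM(T_i')\big]\le jKM(T').$$
Select moves by Proposition 1 at depth $L-j-1$. By (6), the error is at most $(j+1)K$ when $j\ge H$. By (7), inequality (9) holds for $j+1$. ∎

### B. Online Algorithm

To run forever, we divide the fleet into cohorts with staggered epochs. The active cohorts compensate for those that are settling. This requires every cohort to be a small share of the fleet in every network direction.

**Lemma 7.** Under Assumption 1, with $L,\delta,K$ as in Proposition 1, the devices can be partitioned into sets $J_1,\dots,J_L$ such that, for all $l$ and $\mu$,
$$\sum_{i\in J_l}\|\lambda_i\|_1\le\Big(\frac1L+\delta\Big)\sum_{i=1}^n\|\lambda_i\|_1+K\|\mu\|_1.\tag{10}$$

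*Proof:* Replace every device by a timer with states $0,\dots,L$ that counts down to $0$ and stays there. Its output is zero except in state $1$, where the environment chooses any output in $[-1,1]^d$. Apply Proposition 1 at depth $L$, with $\pi_i$ uniform on $(0,1),\dots,(0,L)$. Let $J_l=\{i:s_i^*=l\}$.

Take the deterministic network tree with label $\mu$ on level $l$ and zero elsewhere. The value of timer $i$ is $\|\lambda_i\|_1$ in state $l$ and zero in every other state. So (7) becomes (10). ∎

---

**Algorithm 1: Online Coordination with Staggered Epochs**

Put $\Delta=\eta-\eta'$, $L=\lceil8H/\Delta\rceil$, $\delta=\Delta/(2L)$ and $\theta=\eta-\Delta/2$. Form cohorts by Lemma 7. In slot $t$:

[S1] Cohort $l$ starts a new epoch if $t=1$ or $t\equiv l\pmod L$. It is *resting* during the first $H$ slots of an epoch, and *active* afterwards.

[S2] The resting cohorts move as in Lemma 6. Let $\mathcal R$ be their union, and put $b=Ac^t-\sum_{i\in\mathcal R}A_io_i^t$.

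[S3] Choose $c_i'\in[-\theta,\theta]^d$, $i\notin\mathcal R$, to minimize $\|b-\sum_{i\notin\mathcal R}A_ic_i'\|_\infty$.

[S4] Each active cohort tracks its part of $c'$ as in Lemma 6.

---

### C. Performance Analysis

**Theorem 1.** Let $0\le\eta'<\eta\le1$. Suppose that Assumption 1 holds and every device is $(H,\eta)$-flexible. There is a deterministic causal controller such that, for all initial states, all adaptive disturbances and all adaptive commands $c^t\in[-\eta',\eta']^{nd}$,
$$\|A(o^t-c^t)\|_\infty\le C\kappa\qquad\text{for every }t>H.$$
The constant $C$ depends only on $d$, $H$ and $\eta-\eta'$. For fixed $d$ and $\eta-\eta'$, it is at most a tower of height $O(H)$.

*Proof:* Run Algorithm 1 with $\kappa=1/16$, and let $t>H$. At most $H$ cohorts are resting. For a given $\mu$, let $\Sigma$ and $\Sigma_{\mathcal R}$ be the sums of $\|\lambda_i\|_1$ over all devices and over $\mathcal R$, respectively. Since $\delta\le1/L$, inequality (10) gives
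$$\Sigma_{\mathcal R}\le\frac\Delta4\Sigma+HK\|\mu\|_1.$$
Therefore
$$\begin{aligned}\mu\cdot b&\le\eta'\Sigma+\Sigma_{\mathcal R}=\theta(\Sigma-\Sigma_{\mathcal R})-\frac\Delta2\Sigma+(1+\theta)\Sigma_{\mathcal R}\\&\le\theta(\Sigma-\Sigma_{\mathcal R})+2HK\|\mu\|_1.\end{aligned}$$
The last expression is the support function of the compact convex set
$$\sum_{i\notin\mathcal R}A_i[-\theta,\theta]^d+[-2HK,2HK]^m.$$
So this set contains $b$, and the minimum in [S3] is at most $2HK$. Each active cohort adds an error of at most $LK$. Undoing the scaling, we may take $C=16(2H+L^2)K$. Its size follows from Proposition 1. ∎

**Remark 1.** If the commands satisfy the network limits with margin $C\kappa$, the implemented outputs satisfy them in every slot after $H$.

**Remark 2.** A memoryless device that chooses its output from $\{-1,1\}$ is $(1,1)$-flexible. With $c=0$, Theorem 1 under (N1) therefore contains the Komlós bound [12], with a larger constant. One such device shows that the linear dependence on $\kappa$ is necessary. The logarithm in (N2) is also necessary: the matrix whose $2^n$ rows are all sign vectors divided by $\sqrt n$ has error $\sqrt n$.

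### D. Necessity of the Price Test

**Theorem 2.** Suppose a device is not $(H,\eta)$-flexible. Then there are a state $s$, a horizon $L$, and numbers $a>0$ and $0\le\eta'<\eta$ with the following property. Place $n$ copies in state $s$ on one bus, so that $A_i=I_d$. Against every deterministic causal controller, commands of amplitude $\eta'$ and suitable disturbances force an error of at least $an$ in some slot $H<t\le L$.

*Proof:* Take $s$ and a tree $T$ of depth $L$ that violate Definition 1. Then $M(T)>0$, and we can choose $0\le\eta'<\eta$ and $\epsilon>0$ with $V(s;T)+\eta'M(T)\ge2\epsilon$.

The environment samples a path of $T$, uses the strategy in (2) against every copy, and commands $c_i^t=-\eta'\operatorname{sign}\lambda^t$ entrywise. Then
$$\mathbb E\sum_{t=H+1}^L\lambda^t\cdot\sum_i(o_i^t-c_i^t)\ge\epsilon n.$$
The left side is at most $M(T)$ times the largest error in these slots over all paths. Take $a=\epsilon/M(T)$. ∎

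### E. Necessity of the Tower

**Theorem 3.** For every $H\ge4099$, there is a fleet of finite-state $(H,1/4)$-flexible devices, with $d=1$ and $A=(1,\dots,1)$, such that every deterministic causal controller can be forced to an error of at least $\operatorname{tow}(H-4098)/8$ in some slot after $H$. All commands may be zero.

*Proof:* *A hierarchy of sets.* We iterate the polynomial designs of [22]. Put $k=H-4098$, $r_0=8$ and $r_{j+1}=r_j^{r_j/2}$. Let $X_0$ have $r_0^4=4096$ elements.

Given $X_j$ of size $r_j^4$, identify it with the plane over the field with $r_j^2$ elements. Let $X_{j+1}$ be the set of graphs of polynomials of degree less than $r_j$. It has $r_j^{2r_j}=r_{j+1}^4$ members, and two distinct members share less than a fraction $1/r_j$ of their points.

We have $\sum_j1/r_j\le1/4$ and $r_{j+1}\ge2^{r_j}$. Identify $X_k$ with $\{+,-\}^n$, where $n=4\log_2r_k\ge\operatorname{tow}(k)$.

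*The devices.* Device $i$ outputs $3a/4+u/4$. The controller chooses $u\in\{-1,1\}$ freely in each slot. The term $a$ is generated by the following cycle of $H$ slots, after which the state resets.

1. In the first slot, the controller chooses $z_i\in\{+,-\}$. The *mover* is the environment if $z_i=+$, and the controller if $z_i=-$.
2. In the next $k+1$ slots, the mover chooses $\xi_k\in X_k$ with $i$th coordinate $+$, then $\xi_{k-1}\in\xi_k$, and so on down to $\xi_0\in X_0$. Up to this point $a=0$.
3. The last $4096$ slots are indexed by $X_0$. In slot $\xi_0$ we have $a=z_i$, and in the others $a=-z_i$.

*Flexibility.* The term $u$ contributes $-M(T)/4$ to the value. All plays of a cycle end in the same state, so the value of the term $a$ is a sum of expected values of individual cycles. An unfinished initial cycle sees only zero prices.

In any other cycle, changing $z_i$ negates $a$ and exchanges maxima with minima in (1). The two choices thus have opposite values, and the better one has value at most zero. Hence the device is $(H,1/4)$-flexible.

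*The attack.* In the second cycle, after seeing $z=(z_1,\dots,z_n)$, the environment sets $x_k=z$. It draws $x_{j-1}$ uniformly from $x_j$, one level per slot. For each device with $z_i=+$, it chooses $\xi_j=x_j$ throughout. These devices have $a=1$ in slot $x_0$.

For a device with $z_i=-$, necessarily $\xi_k\ne x_k$. If $\xi_j\ne x_j$, then $x_{j-1}\notin\xi_j$ with probability at least $1-1/r_{j-1}$. Thus $\xi_0\ne x_0$ with probability at least $3/4$, and $\mathbb Ea\ge1/2$ in slot $x_0$.

The expected total output in that slot is at least $n(3/8-1/4)=n/8$. Some realization attains this bound. ∎

## V. Application to On/Off Devices

Let $d=1$ and $0<\eta\le1/2$. In slot $t$, an upper-level algorithm requests duty cycles $x^t\in[\eta,1-\eta]^n$, which may depend on all past decisions. We must choose $z^t\in\{0,1\}^n$. The accumulated error is
$$e^t=\sum_{s\le t}(z^s-x^s).$$

### A. Air Conditioners and Batteries

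For these devices, one application of Lemma 3(c) suffices, and the tower disappears.

**Theorem 4.** Under Assumption 1, there is a deterministic causal controller such that, for all requests in $[\eta,1-\eta]^n$ and all $t\ge1$,
$$\|e^t\|_\infty=O\big(\eta^{-1}\ln\eta^{-1}\big),\quad\|A(z^t-x^t)\|_\infty=O(\eta^{-5})\,\kappa,\quad\|Ae^t\|_\infty=O\big(\eta^{-7}\ln\eta^{-1}\big)\,\kappa.$$
The implied constants are absolute.

*Proof:* Let $\kappa=1/16$, and put
$$\gamma=\frac{\eta^2}{64},\quad\epsilon=\frac\eta{32},\quad B=2+\frac4\eta\ln\frac1{\gamma\epsilon},\quad\alpha=\frac\eta{2B},\quad\tau=\frac{\gamma\epsilon}{36},\quad K=\frac{72}{\gamma\tau}.$$
Let $\varphi(e)=\exp(\eta(|e|-B)/2)$. We maintain $\|e\|_\infty\le B$ and, with $\lambda=A^\top\mu$,
$$\sum_i|\lambda_i|\varphi(e_i)\le2\epsilon\|\lambda\|_1+K\|\mu\|_1\quad\text{for all }\mu.\tag{11}$$
Both hold initially, since $\varphi(0)\le\gamma\epsilon$.

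*Allowed probabilities.* Given a request $x$, put $r=x-\alpha e\in[0,1]^n$. Call device $i$ *forced* if $|e_i|>B-1$. Its probability $\pi_i$ of being on is then $0$ if $e_i>0$, and $1$ if $e_i<0$. For any other device, allow all $\pi_i$ with $|\pi_i-r_i|\le\eta/8$; these lie in $[0,1]$. Every possible next error $e_i'=e_i+z_i-x_i$ lies in $[-B,B]$.

If $|e_i|\ge B/2$, the change in $|e_i|$ has mean at most $-\eta/8$ and lies in an interval of length one. Hoeffding's lemma gives $\mathbb E\varphi(e_i')\le\exp(-\eta^2/32)\varphi(e_i)$. If $|e_i|<B/2$, then $\varphi(e_i')\le\gamma\epsilon$. In both cases,
$$\mathbb E\varphi(e_i')\le(1-\gamma)\varphi(e_i)+\gamma\epsilon.\tag{12}$$

*Fractional dispatch.* Forced devices have $\varphi(e_i)>3/4$. Hence (11) gives, for every $\mu$,
$$\min_\pi\lambda\cdot(\pi-r)\le-\frac\eta8\|\lambda\|_1+2\sum_i|\lambda_i|\varphi(e_i)\le2K\|\mu\|_1.$$
By the minimax theorem, some allowed $\pi$ satisfies $\|A(\pi-r)\|_\infty\le2K$.

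*Rounding.* We claim that there is a selection $z$ with $\|A(z-\pi)\|_\infty\le36$ and
$$\sum_i|\lambda_i|\big(\varphi(e_i')-\mathbb E\varphi(e_i')\big)\le36\tau\|\lambda\|_1+\frac{72}\tau\|\mu\|_1\quad\text{for all }\mu.\tag{13}$$

Under (N1) or (N2), the frame $(\rho_0,G_1,\dots,G_n)$ has $[\lambda]\le\|\mu\|_1$. Let $(\rho',v_1',\dots,v_n')$ be the frame obtained from it by Lemma 3(c). Apply Lemma 2 to the product of $\rho_0$ and $\rho'$, with the vectors $(z_iG_i,\varphi(e_i')v_i')$ and $\Lambda=2$. This proves the claim.

Under (N3), apply the Bárány–Grinberg theorem to the centered vectors $p_i(z_i,\varphi(e_i'))$. Their partial sums are at most $8$, so the flow errors are at most $16$. By (8) and summation by parts, the left side of (13) is at most $16\|\mu\|_1$.

*Conclusion.* The right side of (13) equals $\gamma\epsilon\|\lambda\|_1+\gamma K\|\mu\|_1$. Together with (12), this restores (11). Moreover,
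$$e'=(1-\alpha)e+(z-r),\qquad\|A(z-r)\|_\infty\le K':=2K+36.$$
By induction, $\|Ae\|_\infty\le K'/\alpha$, and therefore $\|A(z-x)\|_\infty\le2K'$. Since $K'=O(\eta^{-5})$, the bounds follow. ∎

**Remark 3.** Consider a first-order device with retention $a\in[0,1]$ and input gain $b$, as in the thermal and battery models of [1]. Its state differs from the state driven by the requests by
$$b\Big(e_i^t-(1-a)\sum_{s<t}a^{t-1-s}e_i^s\Big),$$
which is at most $2|b|B$ in absolute value. Requests that satisfy correspondingly tightened device and network limits are thus implemented without any violation. If several groups update on separate clocks and hold their requests between updates, Theorem 4 applies to each group and the network bounds add.

### B. Devices with Lockout

The next result shows how the price test can be checked by designing a policy for one device.

**Corollary 1.** Let $\ell\ge1$ be an integer, and suppose Assumption 1 holds. Let the requests lie in $[\eta,1-\eta]^n$ and satisfy $\|x^{t+1}-x^t\|_\infty\le\eta/(200\ell^2)$. There is a deterministic causal controller under which successive switchings of each device are at least $\ell$ slots apart and, for all $t$,
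$$\|e^t\|_\infty\le C(\eta,\ell),\qquad\|A(z^t-x^t)\|_\infty\le C(\eta,\ell)\,\kappa.$$

*Proof:* *The device.* Fix a large $B\ge2(\ell+1)$, and put $\alpha=\eta/(2B)$. At each decision slot, the device chooses $z$ and commits to it for $\ell$ or $\ell+1$ slots. It is forced to choose $0$ if $e\ge B$, and $1$ if $e\le-B$. Its state records $e$, the last request and its current commitment. We keep only the states reachable from $e=0$, for which $|e|\le2B$. The disturbance is the request, and the output is
$$o^t=z^t-r^t\in[-1,1],\qquad r^t=x^t-\alpha e^{t-1}.$$

*A policy for the test.* Let $\sigma^t\in\{-1,1\}$ satisfy $\sigma^t\lambda^t=-|\lambda^t|$. Draw a period in $\{\ell,\ell+1\}$ and a phase modulo that period, uniformly among the $2\ell+1$ pairs. By using the other holding time at most $\ell$ times, the device aligns its decision slots with this phase. Afterwards, at an unforced decision slot $t$, it chooses $z=1$ with probability
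$$r^t+\tfrac\eta8\sigma^t\ \text{ if the period is }\ell+1,\qquad r^t-\tfrac\eta8\sigma^{t-1}\ \text{ if the period is }\ell.$$

Fix the price path and the strategy of the environment. When $|e|\ge B/2$, the change in $|e|$ over one period has mean at most $-\eta/10$ and magnitude at most $\ell+1$. With $\beta=\eta/(20(\ell+1)^2)$, the quantity $Y=\exp(\beta|e|)$ at successive decision slots therefore satisfies
$$\mathbb EY'\le(1-\beta\eta/20)\,\mathbb EY+\exp\big(\beta(B/2+\ell+1)\big).$$
By Markov's inequality, after a time depending only on $\eta,\ell,B$, each decision is forced with probability at most $q=c(\eta,\ell)\exp(-\beta B/2)$.

In slot $t$, the pair consisting of the period and the age of the last decision is uniformly distributed. The perturbations thus average to
$$\frac{\eta}{8(2\ell+1)}\Big(\sum_{j=0}^{\ell}\sigma^{t-j}-\sum_{j=0}^{\ell-1}\sigma^{t-j-1}\Big)=\frac{\eta\,\sigma^t}{8(2\ell+1)}.$$
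Accounting for the change in $r$ since the last decision, and for forced decisions, gives
$$\sigma^t\,\mathbb Eo^t\ge\frac\eta{24\ell}-\frac\eta{200\ell}-\ell\alpha-2q\ge\frac\eta{40\ell}$$
for a suitable $B=B(\eta,\ell)$ and all $t>H(\eta,\ell)$. By (2), the device is $(H,\eta/(40\ell))$-flexible.

*Tracking.* Theorem 1 with $\eta'=0$ gives $\|Ao^t\|_\infty\le C\kappa$ for $t>H$. Also, $e^t=(1-\alpha)e^{t-1}+o^t$. Hence $\|Ae^t\|_\infty\le2C\kappa/\alpha$ from some time on, and then $\|A(z^t-x^t)\|_\infty\le3C\kappa$.

To obtain this from the first slot, simulate the transient beforehand with the constant request $x^1$. The physical accumulated error is the difference of two values of $e$, so it is at most $4B$. ∎

## VI. Conclusion

Up to an arbitrarily small loss in command amplitude, a price test on single devices decides whether all fleets made of them can be coordinated on linear networks with size-independent error. When the test holds, device dynamics, heterogeneity, feedback and an infinite horizon cost only a constant factor over the static Komlós bound. That factor is of tower type in the settling time in general, and polynomial in the inverse duty-cycle margin for on/off loads without lockout.

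Our controllers maintain infinitely many inequalities, and we have not shown that they can be computed efficiently. Efficient and distributed implementations, the best exponents in Theorem 4, and nonlinear power flows remain open.

## Appendix

### A. Proof of Lemma 1

For a Lipschitz density, $D(\rho;g)\le\int|\partial_g\rho|$.

Under (N1), take $F=I/16$ and $G=16A$. Following the Fisher information approach of [23], [12], let
$$\rho_0(u)=\prod_{j=1}^m\pi^{-1}\cos^2(u_j/2)\quad\text{on }[-\pi,\pi]^m.$$
Under $\rho_0$, the variables $\partial_j\ln\rho_0=-\tan(u_j/2)$ are independent, with mean zero and variance one. The Cauchy–Schwarz inequality gives $D(\rho_0;g)\le\|g\|_2\le1$. On the support, $\|Fu\|_\infty\le\pi/16$.

Under (N2), we may assume $A\ne0$. Rescale the factors so that the columns of $G$ have norm at most $1$ and the rows of $F$ have norm at most $1/(16\sqrt{\ln2m})$. After projecting onto the row space of $F$, we may assume that $F$ is injective.

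Let $\psi$ be the Gaussian probability density with mean zero and covariance $16I$, and put
$$\chi(u)=\min\{1,\max\{0,\,2-2\|Fu\|_\infty\}\}.$$
A union bound shows that $\|Fu\|_\infty>1/2$ has probability at most $2m(2m)^{-2}\le1/2$ under $\psi$. Hence $\int\psi\chi\ge1/2$.

The normalization $\rho_0$ of $\psi\chi$ is centered and is supported on the bounded set $\{\|Fu\|_\infty\le1\}$. For each column $g$ of $G$, we have $\int|\partial_g\psi|\le1/4$ and $|\partial_g\chi|\le2\|Fg\|_\infty\le1/4$. Therefore $D(\rho_0;g)\le1$. ∎

### B. Signed Sums from Densities

We repeat the argument of [14] for densities. Suppose that
$$\|\rho(\cdot+6v_j)-\rho\|_{L^1}\le2/3,\qquad j=1,\dots,k.$$
This holds whenever $D(\rho;v_j)\le1/9$. We claim that there are signs $\varepsilon_j$ with
$$\operatorname{mean}(\rho)+\sum_j\varepsilon_jv_j\in\operatorname{conv}\{\rho>0\}.$$
Scaling the vectors by $18\Lambda$ then gives the statement used in Lemma 2.

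We use induction on $k$, allowing $\rho$ to have additional coordinates in $\{0,1\}$ with counting measure. For $k=0$, the mean of a bounded random vector in finite dimension lies in any convex set that carries it.

For $k\ge1$, put $v=v_k$ and define
$$\rho'(u,0)=\tfrac12\max\{\rho(u+3v),\rho(u-3v)\},\qquad\rho'(u,1)=\tfrac12\min\{\rho(u+3v),\rho(u-3v)\}.$$
By (3), $\rho'$ satisfies the hypothesis for $v_1,\dots,v_{k-1}$. Its mean is $(\operatorname{mean}(\rho),\beta)$ with $\beta\ge1/3$. By induction, there are signs such that $(w,\beta)$ is a convex combination of points of $\{\rho'>0\}$, where $w=\operatorname{mean}(\rho)+\sum_{j<k}\varepsilon_jv_j$.

Each point with last coordinate $0$ is moved into $\{\rho>0\}$ by at least one of the shifts $\pm3v$. The other points have total weight $\beta$ and admit both shifts. Thus $w+tv\in\operatorname{conv}\{\rho>0\}$ for all $t$ in a closed subinterval of $[-3,3]$ of length $6\beta\ge2$. Such an interval contains $1$ or $-1$, which we take as $\varepsilon_k$. ∎
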